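# ONE KERNEL FOR THE BIAS–VARIANCE PROBLEM IN LEARNING THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of least squares learning with a kernel is bounded by an approximation error plus a sample error. The kernel that makes this sum smallest depends on the unknown distribution. We show that this dependence can be removed at a logarithmic price, when the inputs lie in $[0,1]^n$, the outputs are bounded, and the sample error is measured by the effective dimension.

For any countable list of Mercer kernels we construct one analytic kernel that competes with each of them, for all distributions at once. Its optimized sum is at most twice the squared approximation error of the $j$th kernel plus $Cn^2j^2\ell$ times the sample error of that kernel. With $m$ samples, $\ell=O(\ln m)$ for Hölder kernels with balls of polynomially large radius, and for analytic kernels with balls of exponentially large radius. For these balls a single algorithm attains the minimax risk on every compact set of inputs, up to a factor $O(\ln m)$ and a term $O(\ln m/m)$. We also give a random cosine series that competes, up to a power of $\ln m$, with all Gaussian and Matérn kernels whose widths and radii lie in polynomial ranges. The main tool is a pointwise approximation theorem, in which one fixed subspace is compared with every linear method of a given rank.

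*Keywords*: Learning theory; approximation error; bias–variance problem; reproducing kernel Hilbert space; effective dimension; widths; logarithmic rate of convergence.

## 1. Introduction

Smale and Zhou [23] showed that balls in the space of a smooth kernel approximate nonsmooth functions very slowly. For the Gaussian kernel and Sobolev targets they obtained a logarithmic rate. They then compared the sample sizes sufficient for the Gaussian kernel and for a Sobolev kernel, under the Lebesgue measure, and found that the slow rate does little harm. Their comparison leads to the following problem:

*Is there one kernel whose balance between approximation error and sample error is nearly as good as that of its competitors, whatever the distribution may be?*

Here is the setting. Let $X=[0,1]^n$. A **Mercer kernel** $K$ is a continuous, symmetric, positive semidefinite function on $X\times X$. Its reproducing kernel Hilbert space is $\mathcal H_K$, and $K_x=K(x,\cdot)$. Throughout, $\rho$ is a Borel probability measure on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. The norm of $L^2(\rho_X)$ is $\|\cdot\|_\rho$. The **approximation error** is

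$$I_K(f,R):=\inf_{\|g\|_K\le R}\|f-g\|_\rho .$$

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the integral operator of $K$ on $L^2(\rho_X)$. The effective dimension [4] is $\mathcal N_K(\lambda):=\sum_i\nu_i/(\nu_i+\lambda)$. For $m\ge2$ samples, define the **sample error** and the value of the **bias–variance problem** by

$$\mathcal S_K(R,m):=\inf_{\lambda>0}\Big\{\lambda R^2+\frac{1+\mathcal N_K(\lambda)}{m}\Big\},\qquad \mathcal B_K(m):=\inf_{R>0}\big\{I_K(f_\rho,R)^2+\mathcal S_K(R,m)\big\}. \tag{1.1}$$

All these quantities depend on $\rho$. Section 2 justifies them from both sides. Regularized least squares attains $\mathcal B_K(m)$ up to an absolute constant. Conversely, no algorithm has a sample error of smaller order than $\mathcal S_K$ for all marginals on the support of $\rho_X$, as long as $1/m\ll\mathcal S_K\le1$.

An example shows what a solution looks like. Let $\omega_1,\omega_2,\ldots$ be independent random vectors in $\mathbb R^n$. Their coordinates are independent and have the form $\pm e^{\tau}$, with a fair sign and with $\tau$ of density $(1+|\tau|)^{-3}$ on $\mathbb R$.

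**Proposition 1.1.** *Almost surely the kernel*

$$K_\circ(x,t)=\sum_{a=1}^\infty 2^{-a}\cos\big(\omega_a\cdot(x-t)\big)$$

*is $C^\infty$ and has the following property. Let $k$ be a Gaussian or Matérn function and let $A>0$. There is a constant $C$ such that*

$$\mathcal B_{K_\circ}(m)\le 2I_K(f_\rho,R)^2+C(\ln m)^{5n+4}\,\mathcal S_K(R,m)$$

*for every $\rho$, every $m\ge2$, every $R\le m^A$, and every kernel*

$$K(x,t)=k\Big(\frac{x_1-t_1}{h_1},\ldots,\frac{x_n-t_n}{h_n}\Big),\qquad m^{-A}\le h_1,\ldots,h_n\le m^A.$$

The widths of the competitor may be chosen with full knowledge of $\rho$ and $m$, while $K_\circ$ stays fixed.

Our main result allows arbitrary competitors and loses only one logarithm. To state it, set

$$\delta_K(q):=\inf_\Phi\ \sup_{x\in X}\|K_x-\Phi(x)\|_K,$$

where $\Phi$ runs over the polynomials of degree at most $q$ with coefficients in $\mathcal H_K$. Let

$$\ell_K(t):=\ln q,\quad\text{where $q\ge2$ is the least integer with }\ \delta_K(q)+e^{-q}\le 1/t. \tag{1.2}$$

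Bernstein polynomials show that $\delta_K(q)\to0$, and that the decay is polynomial when $K$ is Hölder continuous. Chebyshev interpolation shows that it is exponential when $K$ is analytic on a neighborhood of $X\times X$. Hence, for fixed $K$ and $A$,

$$\ell_K(R\sqrt m)=O(\ln m)\quad\text{if}\quad\begin{cases}K\text{ is Hölder and }R\le m^A,\ \text{ or}\\ K\text{ is analytic and }R\le \exp(m^A).\end{cases} \tag{1.3}$$

These are the two regimes compared in [23].

**Theorem 1.1.** *Let $K_1,K_2,\ldots$ be Mercer kernels on $X$. There is a strictly positive definite kernel $K_*$, which is the restriction of an entire function, such that for every $\rho$ and all $j\ge1$, $R>0$, $m\ge2$,*

$$\mathcal B_{K_*}(m)\le 2I_{K_j}(f_\rho,R)^2+Cn^2j^2\,\ell_{K_j}(R\sqrt m)\,\mathcal S_{K_j}(R,m). \tag{1.4}$$

*The constant $C$ is absolute.*

Nothing is assumed about the marginal, the eigenvalues, or the smoothness of $f_\rho$. The list may contain, for instance, every kernel computable by a finite program.

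The theorem also gives a comparison with arbitrary learning algorithms. For a compact set $X_0\subset X$, consider the minimax risk

$$\mathcal M_K(X_0,R,m):=\inf_{\hat f}\ \sup_\rho\ \mathbb E\|\hat f-f_\rho\|_\rho^2 .$$

The infimum is over all estimators based on $m$ samples. The supremum is over all $\rho$ with $\rho_X(X_0)=1$ whose regression function agrees almost everywhere with some $g$ satisfying $\|g\|_K\le R$.

**Corollary 1.1.** *Let $\hat f$ be regularized least squares with the kernel $K_*$, truncated to $[-1,1]$, with its parameter chosen by the hold-out rule of Sec. 4. For all $j\geq 1$, $R>0$, $m\ge4$, every compact $X_0\subset X$, and every $\rho$ with $\rho_X(X_0)=1$,*

$$\mathbb E\|\hat f-f_\rho\|_\rho^2\le C I_{K_j}(f_\rho,R)^2+Cn^2j^2\big(\ell_{K_j}(R\sqrt m)+\ln m\big)\Big(\mathcal M_{K_j}(X_0,R,m)+\frac1m\Big),$$

*with an absolute constant $C$.*

The difficulty is that the best subspace for approximating a ball of $\mathcal H_K$ in $L^2(\rho_X)$ changes with $\rho_X$, while $K_*$ has to be chosen first. The next theorem overcomes this. For a subspace $E\subset\mathcal H_K$, write $P_E(x):=\operatorname{dist}(K_x,E)$.

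**Theorem 1.2.** *There is an absolute constant $C_0\geq 1$ with the following property. For every Mercer kernel $K$ on $X$ and every $D\in\mathbb N$, there are polynomials $p_1,\ldots,p_D$ for which the following holds. Let $s\ge1$ and $q\ge2$ be integers with $C_0n^2s\ln q\le D$. Then for every subspace $E\subset\mathcal H_K$ of dimension at most $s$, and every $g\in\mathcal H_K$, there is $w\in\mathbb R^D$ with $|w|\le2\|g\|_K$ and*

$$\Big|g(x)-\sum_{i=1}^Dw_ip_i(x)\Big|\le\Big(\frac{6P_E(x)}{\sqrt s}+26\,\delta_K(q)\Big)\|g\|_K,\qquad\forall x\in X. \tag{1.5}$$

A linear method $g\mapsto\sum_{i\le s}\langle g,e_i\rangle_K u_i$ has worst-case error at least $P_E(x)$ at the point $x$ on the unit ball, where $E=\operatorname{span}\{e_i\}$. Thus, apart from the term $\delta_K(q)$, one fixed space improves on the error profile of every linear method of rank $s$ by a factor of order $\sqrt s$. The case $E=\{0\}$ is a form of Kashin's theorem on widths [15]. The factor $\ln q$ is necessary (Remark 3.1).

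Let us describe the closest earlier work. Lin and Reimherr [17] proved that a Gaussian kernel of fixed width gives minimax rates on Sobolev classes. Hamm and Steinwart [13] obtained rates governed by the box dimension of the support, by tuning the width. Temlyakov [24] studied subspaces that serve many smoothness classes at once, for the Lebesgue measure. These results concern particular scales of function classes.

Random subspaces of dimension close to $\mathcal N_K(\lambda)$ are known from randomized linear algebra [12] and from the theory of random features [21]. The law of the features may depend on the marginal [2, 22], or be oblivious to it [1, 8]. In both cases the guarantee concerns a measure or a data set that is fixed before the features are drawn. Theorems 1.1 and 1.2 need the opposite order of quantifiers.

Two limits of our results should be noted. First, the comparison is with (1.1) and with the minimax risk. The actual error of a competitor on one particular $\rho$ can be smaller than either. Validation over many kernels competes with that error, but it leaves the framework of a single Hilbert space with one parameter, which is the subject of [5, 23] and of this paper. Second, we make no claim about the numerical use of $K_*$.

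Section 2 discusses the quantities (1.1). Theorem 1.2 is proved in Sec. 3, and Theorem 1.1 in Sec. 4. Section 5 treats translation invariant kernels. In Sec. 6 we give examples, and show that a kernel competing with even the constant kernel can have no better than a logarithmic approximation error on Sobolev balls. So the slow rate found in [23] is a necessary feature of a solution.

## 2. Bias and Variance in Learning Theory

Given independent samples $\mathbf z=(x_i,y_i)_{i=1}^m$ from $\rho$, let $f_{\mathbf z,\lambda}$ minimize

$$\frac1m\sum_{i=1}^m(g(x_i)-y_i)^2+\lambda\|g\|_K^2$$

over $\mathcal H_K$. Write $\bar f=\max\{-1,\min\{1,f\}\}$, and set

$$\mathcal D_K(\lambda):=\inf_{g\in\mathcal H_K}\big\{\|g-f_\rho\|_\rho^2+\lambda\|g\|_K^2\big\}.$$

Exchanging the two infima in (1.1) gives

$$\mathcal B_K(m)=\inf_{\lambda>0}\Big\{\mathcal D_K(\lambda)+\frac{1+\mathcal N_K(\lambda)}m\Big\}. \tag{2.1}$$

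The next bound follows from the leave-one-out argument of Mourtada, Vaškevičius and Zhivotovskiy [18], with a penalty added.

**Proposition 2.1.** *For every $\rho$ and $\lambda>0$,*

$$\mathbb E\|\bar f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le\mathcal D_K(\lambda)+8\,\mathcal N_K(\lambda)/m .$$

**Proof.** Take $m+1$ samples. Let $\hat g$ minimize $\sum_{i=0}^m(g(x_i)-y_i)^2+m\lambda\|g\|_K^2$, and let $\hat g_i$ be the minimizer with the $i$th term omitted. Let $H=\mathbf K(\mathbf K+m\lambda)^{-1}$, where $\mathbf K$ is the Gram matrix. The function $\hat g_i$ also minimizes the full sum when $y_i$ is replaced by $\hat g_i(x_i)$. Hence

$$y_i-\hat g(x_i)=(1-H_{ii})(y_i-\hat g_i(x_i)).$$

Let $e_i\le4$ be the squared error of the truncation of $\hat g_i$ at $(x_i,y_i)$. Then $(1-H_{ii})^2e_i\le(y_i-\hat g(x_i))^2$, so $e_i\le(y_i-\hat g(x_i))^2+8H_{ii}$. For every $g\in\mathcal H_K$ it follows that

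$$\sum_{i=0}^me_i\le\sum_{i=0}^m(g(x_i)-y_i)^2+m\lambda\|g\|_K^2+8\operatorname{tr}H .$$

The trace of $H$ is a concave function of the operator $\sum_iK_{x_i}\otimes K_{x_i}$. Jensen's inequality therefore gives $\mathbb E\operatorname{tr}H\le\frac{m+1}m\mathcal N_K(\lambda)$. Take expectations, divide by $m+1$, and subtract $\int(y-f_\rho(x))^2d\rho$. □

We next relate the effective dimension to distances from subspaces. Part (b) below is volume sampling [7], in the determinantal form used in [6]. For related bounds on the largest effective dimension, see [14].

**Lemma 2.1.** *Let $\mu$ be a finite measure, and let $\Phi$ be a bounded measurable map into a separable real or complex Hilbert space. Let $\mu_i$ be the eigenvalues of $\int\Phi\otimes\Phi\,d\mu$ in decreasing order. Put $\mathcal N=\sum_i\mu_i/(1+\mu_i)$ and $P_E(x)=\operatorname{dist}(\Phi(x),E)$.*

(a) *Every finite dimensional subspace $E$ satisfies $\mathcal N\le\dim E+\int P_E^2\,d\mu$.*

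(b) *There is a finite set $T$ such that $F=\operatorname{span}\Phi(T)$ satisfies $|T|+\int P_F^2\,d\mu\le2\mathcal N$.*

**Proof.** By Ky Fan's principle, $\sum_{i>\dim E}\mu_i\le\int P_E^2d\mu$. This gives (a).

For (b), let $V(x_1,\ldots,x_k)$ be the Gram determinant of $\Phi(x_1),\ldots,\Phi(x_k)$. Set $v_k=\frac1{k!}\int V\,d\mu^k$, with $v_0=1$. Fredholm's expansion reads

$$\sum_{k\ge0}v_kz^k=\prod_i(1+z\mu_i).$$

Choose a tuple $T$ of random length $k$, with law proportional to $V\,d\mu^k/k!$. Logarithmic differentiation at $z=1$ gives $\mathbb E|T|=\mathcal N$. Since $V(T)P_F(x)^2=V(T,x)$, we also have

$$\mathbb E\int P_F^2\,d\mu=\frac{\sum_k(k+1)v_{k+1}}{\sum_kv_k}=\mathcal N .$$

So some tuple satisfies (b). □

If $K(x,t)=\langle\Phi(x),\Phi(t)\rangle$ and $\mu=\rho_X/\lambda$, then $\mathcal N=\mathcal N_K(\lambda)$.

The next proposition shows that no estimate valid for all marginals on $X_0$ can improve the order of $\mathcal S_K$. This applies in particular to the covering number estimates of [5, 23].

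**Proposition 2.2.** *If $X_0\subset X$ is compact and $\rho_X(X_0)=1$, then*

$$\min\{1,\mathcal S_K(R,m)\}\le1024\,\mathcal M_K(X_0,R,m)+4/m .$$

**Proof.** Call the left side $\varepsilon$. We may suppose that $\varepsilon\ge4/m$. Let $s=\lfloor m\varepsilon/4\rfloor\ge m\varepsilon/8$ and $t=s^2/(mR^2)$.

Choose a finite set $T\subset X_0$, possibly empty, that maximizes $t^{-|T|}\det(K(x,x'))_{x,x'\in T}$. To see that a maximizer exists, cover $X_0$ by finitely many sets on each of which $\|K_x-K_{x'}\|_K^2\le t/2$. Gram–Schmidt orthogonalization then bounds the quantity by a constant times $2^{-|T|}$. For each fixed cardinality we use compactness.

Adding or deleting one point cannot increase the quantity. This gives two facts:

- For $x\in X_0$, the squared distance from $K_x$ to $\operatorname{span}\{K_{x'}:x'\in T\}$ is at most $t$.
- For $x\in T$, the squared distance from $K_x$ to $\operatorname{span}\{K_{x'}:x'\in T,\ x'\neq x\}$ is at least $t$.

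If $|T|<s$, the first fact and Lemma 2.1(a) give $1+\mathcal N_K(t/s)\le2s$. Then $\mathcal S_K(R,m)\le3s/m<\varepsilon$, which is impossible. So $T$ contains $s$ points $x_1,\ldots,x_s$. The second fact provides $u_i\in\mathcal H_K$ with $u_i(x_l)=\delta_{il}$ and $\|u_i\|_K^2\le1/t$.

Let $\gamma^2=s/(32m)$. For uniformly random signs $\epsilon\in\{\pm1\}^s$, let $\rho_\epsilon$ have the uniform marginal on these $s$ points, and outputs $\pm1$ with mean $\gamma\epsilon_i$ at $x_i$. Its regression function is $f_\epsilon=\gamma\sum_i\epsilon_iu_i$. We have $\mathbb E\|f_\epsilon\|_K^2\le\gamma^2s/t=R^2/32$. So $\|f_\epsilon\|_K>R$ has probability at most $1/32$.

If two sign vectors differ in one place, the Kullback–Leibler divergence between the laws of their samples is

$$\frac ms\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{4m\gamma^2}s=\frac18 .$$

By Pinsker's inequality their total variation distance is at most $1/4$. Thus any estimator misses each sign with probability at least $3/8$, and its risk averaged over $\epsilon$ is at least $3\gamma^2/8$.

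We may truncate the estimator to $[-\gamma,\gamma]$, so that its loss is at most $4\gamma^2$. The signs with $\|f_\epsilon\|_K>R$ then contribute at most $\gamma^2/8$ to the average. Hence $\mathcal M_K(X_0,R,m)\ge\gamma^2/4\ge\varepsilon/1024$. □

## 3. Approximation by a Fixed Subspace

Call a linear map $G$ **$k$-faithful** on a family of vectors if

$$\tfrac12\|u\|\le|Gu|\le\tfrac32\|u\|$$

for every linear combination $u$ of at most $k$ of them. This is a restricted isometry property, with no separation between the vectors required.

The first lemma combines the net argument of [3] with a count of sign patterns. Embeddings of polynomial images of this kind are studied in [26].

**Lemma 3.1.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $\Psi$ be a polynomial map of degree at most $q$, $q\ge2$, from $\mathbb R^n$ to a Euclidean space. Let $G$ map that space to $\mathbb R^D$ and have independent $N(0,1/D)$ entries. If $D\ge C_1n^2k\log_2q$, then $G$ is $k$-faithful on $\Psi(\mathbb R^n)$ with probability at least $1-e^{-c_1D}$.*

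**Proof.** We may assume $\Psi\ne0$. Let $e_1,\ldots,e_N$ be an orthonormal basis of the span of its coefficients, so that $N\le(q+1)^n$. For $u=\sum_{i\le k}c_i\Psi(x_i)$, consider the functions

$$\langle u,e_a\rangle-\frac b{100N},\qquad1\le a\le N,\quad b\in\mathbb Z,\quad|b|\le100N .$$

These are at most $201N^2$ polynomials of degree at most $q+1$ in the $k(n+1)$ variables $(c_i,x_i)$.

We use Warren's theorem [25] in the form of [20]: $L$ real polynomials of degree at most $d$ in $p\le L$ variables have at most $(8edL/p)^p$ sign patterns in $\{-,0,+\}^L$. If $p>L$, they trivially have at most $3^p$. So our polynomials have at most $\exp(Cn^2k\ln q)$ sign patterns.

For each pattern realized by a unit vector $u$, select one such vector. Two unit vectors with the same pattern are within $1/(100\sqrt N)$ of each other. Add $e_1,\ldots,e_N$ to the selection.

A fixed unit vector satisfies $\big||Gu|-1\big|\le1/4$ except with probability $2e^{-cD}$. If $C_1$ is large, this holds for all selected vectors with probability at least $1-e^{-c_1D}$. In that event $G$ has norm at most $\frac54\sqrt N$ on the span of the $e_a$. Hence every unit vector of the given form satisfies $\big||Gu|-1\big|\le\frac14+\frac1{80}$. □

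Faithfulness concerns only subspaces spanned by members of the family. The next lemma extends its reach to all subspaces. We write $w\cdot z=\sum_iw_iz_i$, also for complex vectors.

**Lemma 3.2.** *Let $\{\Phi(x)\}_{x\in Y}$ be vectors in a separable real or complex Hilbert space $H$. Let $G$ be a linear map from their span to $\mathbb R^D$ or $\mathbb C^D$ that is $5s$-faithful on them. For every subspace $E\subset H$ with $\dim E\le s$, and every bounded linear functional $\phi$ on $H$, there is a vector $w$ with $|w|\le2\|\phi\|$ and*

$$|\phi(\Phi(x))-w\cdot G\Phi(x)|\le\frac{6\|\phi\|}{\sqrt s}\operatorname{dist}(\Phi(x),E),\qquad\forall x\in Y.$$

**Proof.** Write $P_E(x)=\operatorname{dist}(\Phi(x),E)$. We first prove that every finite sum $u=\sum_ic_i\Phi(x_i)$ satisfies

$$\|u\|\le2|Gu|+\frac6{\sqrt s}\sum_i|c_i|P_E(x_i). \tag{3.1}$$

*Step 1: replacing $E$.* Assume $u\ne0$. Take any numbers $d_i>P_E(x_i)$, and put

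$$A=\sum_i|c_i|d_i,\qquad\mu=\sum_i\frac{s|c_i|}{Ad_i}\,\delta_{x_i}.$$

Then $\int P_E^2d\mu\le s$, so Lemma 2.1(a) gives $\mathcal N\le2s$. By Lemma 2.1(b) there is a set $T$ with $|T|\le4s$ such that $F=\operatorname{span}\Phi(T)$ satisfies $\int P_F^2d\mu\le4s$. That is, $\sum_i|c_i|P_F(x_i)^2/d_i\le4A$. By the Cauchy–Schwarz inequality,

$$A':=\sum_i|c_i|P_F(x_i)\le2A .$$

*Step 2: sampling the remainder.* We use Maurey's empirical method, as in the transfer principle of [19]. Let $r_i$ be the component of $\Phi(x_i)$ orthogonal to $F$. Then $u=u_0+\sum_ic_ir_i$ with $u_0\in F$.

Let $Z$ equal $A'c_ir_i/\|c_ir_i\|$ with probability $\|c_ir_i\|/A'$, and let $Z=0$ if $A'=0$. For independent copies $Z_1,\ldots,Z_s$ of $Z$, set

$$U=u_0+\frac1s(Z_1+\cdots+Z_s).$$

Then $\mathbb EU=u$. Both $U$ and $Z$ are combinations of at most $5s$ members of the family. Therefore

$$\frac14\|u\|^2\le\frac14\mathbb E\|U\|^2\le\mathbb E|GU|^2\le|Gu|^2+\frac1s\mathbb E|GZ|^2\le|Gu|^2+\frac{9A'^2}{4s}.$$

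Thus $\|u\|\le2|Gu|+6A/\sqrt s$. Letting $d_i\downarrow P_E(x_i)$ proves (3.1).

*Step 3: duality.* On the space of finitely supported functions $c$ on $Y$, consider the functional $c\mapsto\phi(u)$, where $u=\sum_xc(x)\Phi(x)$. By (3.1) it is dominated by the sum of the two seminorms

$$2\|\phi\|\,|Gu|\qquad\text{and}\qquad\frac{6\|\phi\|}{\sqrt s}\sum_x|c(x)|P_E(x).$$

Apply the Hahn–Banach theorem on the diagonal of the product of two copies of this space. It splits the functional into two parts, dominated respectively by the two seminorms. The first part has the form $w\cdot Gu$ with $|w|\le2\|\phi\|$. Evaluating the second at a point mass gives the conclusion. □

**Proof of Theorem 1.2.** Enlarge $C_1\geq1$ so that $2De^{-c_1D}<1$ for $D\ge C_1$, and put $C_0=15C_1$. If $D<C_1n^2$ there is nothing to prove. Otherwise, for $b\ge0$, let

$$q_b=2^{2^b},\qquad k_b=\Big\lfloor\frac D{C_1n^22^b}\Big\rfloor,$$

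and let $B$ be the largest $b$ with $k_b\ge1$.

For $b\le B$, choose a polynomial $\Phi_b$ of degree at most $q_b$ with $\sup_X\|K_x-\Phi_b(x)\|_K\le2\delta_K(q_b)$. This is possible also when $\delta_K(q_b)=0$, since polynomials of bounded degree form a closed subspace.

Take a Gaussian map $G$ on the span of the coefficients of all these polynomials. By Lemma 3.1, except with probability $2(B+1)e^{-c_1D}<1$, the following holds for every $b\le B$: the map $G$ is $k_b$-faithful on the values of $\Phi_b$, and $1$-faithful on the values of $\Phi_B-\Phi_b$. Fix such a $G$, and define

$$(p_1,\ldots,p_D)=G\Phi_B .$$

Now let $s,q,E,g$ be given, with $\|g\|_K=1$, and write $\delta=\delta_K(q)$. Let $b$ be least with $q_b\ge q$. Then $2^b\le2\log_2q$, so $k_b\ge5s$ and $b\le B$. Lemma 3.2 with $\phi=\langle g,\cdot\rangle_K$ gives $w$ with $|w|\le2$ and

$$|\langle g,\Phi_b(x)\rangle_K-w\cdot G\Phi_b(x)|\le\frac6{\sqrt s}\big(P_E(x)+2\delta\big).$$

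Moreover, $|g(x)-\langle g,\Phi_b(x)\rangle_K|\le2\delta$, and $|w\cdot G(\Phi_B-\Phi_b)(x)|\le2\cdot\frac32\cdot4\delta$. Adding the three bounds gives (1.5). □

**Corollary 3.1.** *In Theorem 1.2, let $\rho_X$ be any probability measure on $X$, and suppose that $s\ge2\mathcal N_K(\lambda)$. Then each $g\in\mathcal H_K$ has an approximant $v=\sum_iw_ip_i$ with $|w|\le2\|g\|_K$ and*

$$\|g-v\|_\rho^2\le\big(72\lambda+1352\,\delta_K(q)^2\big)\|g\|_K^2 .$$

**Proof.** Let $E$ be spanned by the first $s$ eigenvectors of $\int K_x\otimes K_x\,d\rho_X$, or by all of them if there are fewer. At most $2\mathcal N_K(\lambda)$ eigenvalues exceed $\lambda$. Hence

$$\int P_E^2\,d\rho_X=\sum_{i>s}\nu_i\le2\lambda\mathcal N_K(\lambda)\le\lambda s .$$

Now square (1.5) and integrate. □

**Remark 3.1.** The order $s\ln q$ in Theorem 1.2 cannot be lowered. Take $n=1$ and $K=\sum_iL_i\otimes L_i$, where the $L_i$ are the Lagrange polynomials for $M=q+1$ nodes. Then $\delta_K(q)=0$. With $E=\{0\}$, inequality (1.5) at the nodes says that the Kolmogorov $D$-width of the Euclidean unit ball in $\ell_\infty^M$ is at most $6/\sqrt s$. For $D<M$, Garnaev and Gluskin [10] proved that this width is at least $c\min\{1,\sqrt{\ln(eM/D)/D}\}$. So $D\ge c's\ln q$ is necessary when $s$ is large and $q\ge s^2$. We do not know whether the logarithm in Theorem 1.1 can be reduced.

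## 4. Realization by an Analytic Kernel

We arrange the polynomials of Theorem 1.2 in blocks, and give the blocks rapidly decreasing weights. The regularization parameter then decides how many blocks are used.

**Proof of Theorem 1.1.** For $a\ge1$, form a vector $\mathbf p_a$ of polynomials as follows. For each $j$ with $j^2\le2^a$, include the $\lfloor2^a/j^2\rfloor$ polynomials that Theorem 1.2 assigns to $K_j$. Include also the $a$th monomial in some enumeration of all monomials. The length of $\mathbf p_a$ is at most $2^{a+1}$.

Put $M_a=\exp(2e^{2^a})$. Choose $\theta_a>0$ and $\lambda_a:=\theta_a/M_a$ recursively, so that

$$\theta_a\sup\big\{|\mathbf p_a(z)|^2:z\in\mathbb C^n,\ |z|_\infty\le a\big\}\le2^{-a}\min\{1,\lambda_1,\ldots,\lambda_{a-1}\}.$$

Define

$$K_*(x,t)=\sum_{a=1}^\infty\theta_a\,\mathbf p_a(x)\cdot\mathbf p_a(t).$$

The series converges locally uniformly on $\mathbb C^{2n}$. The kernel is strictly positive definite because its space contains all polynomials.

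On $X$ we have $\sum_{b>a}\theta_b|\mathbf p_b(x)|^2\le\lambda_a$. The first $a$ blocks have total length at most $2^{a+2}-4$. Lemma 2.1(a), applied to the map $x\mapsto(\sqrt{\theta_b}\,\mathbf p_b(x))_b$, gives

$$1+\mathcal N_{K_*}(\lambda_a)\le2^{a+2}\qquad\text{for every }\rho. \tag{4.1}$$

The same representation gives

$$\lambda_a\|w\cdot\mathbf p_a\|_{K_*}^2\le|w|^2/M_a . \tag{4.2}$$

Fix $\rho,j,R,m$, a number $\lambda>0$, and a function $g$ with $\|g\|_{K_j}\le R$. Let $q$ be the integer in (1.2) for $K_j$ and $t=R\sqrt m$. Let $s=\max\{1,\lceil2\mathcal N_{K_j}(\lambda)\rceil\}$. Take the least $a\ge1$ with

$$2^a\ge j^2\lceil C_0n^2s\ln q\rceil .$$

Corollary 3.1 applies to the part of $\mathbf p_a$ that belongs to $K_j$. It yields $v=w\cdot\mathbf p_a$ with $|w|\le2R$ and

$$\|g-v\|_\rho^2\le72\lambda R^2+1352/m .$$

Since $\ln q\le2^a$, definition (1.2) gives $R^2m\le e^{2q}\le M_a$. So (4.2) implies $\lambda_a\|v\|_{K_*}^2\le4/m$. Together with (4.1), this gives

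$$\mathcal D_{K_*}(\lambda_a)+\frac{1+\mathcal N_{K_*}(\lambda_a)}m\le2\|g-f_\rho\|_\rho^2+144\lambda R^2+\frac{2708+2^{a+2}}m. \tag{4.3}$$

Here $2^a\le Cn^2j^2(1+\mathcal N_{K_j}(\lambda))\ln q$. Take the infimum over $g$ and $\lambda$, and use (2.1). This proves (1.4). □

**Proof of Corollary 1.1.** Compute $\bar f_{\mathbf z,\lambda_a}$ for $1\le a\le m$ from the first $m'=\lfloor m/2\rfloor$ samples. Let $\hat f$ be the one with the least empirical error on the remaining samples. The hold-out inequality [11, Theorem 7.1], for outputs and candidates bounded by $1$, gives

$$\mathbb E\|\hat f-f_\rho\|_\rho^2\le2\min_{a\le m}\mathbb E\|\bar f_{\mathbf z,\lambda_a}-f_\rho\|_\rho^2+\frac{C\ln m}m .$$

Apply Proposition 2.1 and (4.3) with $m'$ samples. If the index $a$ in (4.3) exceeds $m$, the right side of (4.3) exceeds $4$, which bounds the error in any case.

Since $\mathcal S_{K_j}(R,m')\le3\mathcal S_{K_j}(R,m)$, the expected error is at most a constant times the right side of (1.4), plus $C\ln m/m$. The error never exceeds $4$, so $\mathcal S_{K_j}$ may be replaced by $\min\{1,\mathcal S_{K_j}\}$. Proposition 2.2 completes the proof. □

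## 5. Translation Invariant Kernels

We now compete with an uncountable family, using a translation invariant kernel. Call $K$ **monotone** if

$$K(x,t)=\int_{\mathbb R^n}e^{i\xi\cdot(x-t)}\kappa(\xi)\,d\xi,$$

where $\kappa\ge0$ is bounded, integrable, and a nonincreasing function of each of $|\xi_1|,\ldots,|\xi_n|$. Gaussian kernels, Matérn kernels, integrable inverse multiquadrics and their tensor products are monotone, with any width in each coordinate.

Let $\omega_a$ be the random frequencies of Sec. 1.

**Theorem 5.1.** *Almost surely there is a constant $C$ with the following property. Take any weights with $0<\theta_{a+1}\le\theta_a/2$, and let*

$$K_\circ(x,t)=\sum_{a\geq1}\theta_a\cos(\omega_a\cdot(x-t)).$$

*Let $K$ be monotone, and let $R>0$ and $\Lambda\ge m\ge2$ satisfy*

$$R^2\sup\kappa\le\Lambda,\qquad R^2\int_{|\xi|_\infty>\Lambda}\kappa\,d\xi\le\frac1m. \tag{5.1}$$

*Then for every $\rho$,*

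$$\mathcal B_{K_\circ}(m)\le2I_K(f_\rho,R)^2+C(\ln\Lambda)^{5n+4}\,\mathcal S_K(R,m).$$

The weights may depend on the frequencies, so $K_\circ$ can be made entire.

For $\mathbf j\in\mathbb Z^n$, let $\Delta_{\mathbf j}=\operatorname{diag}(2^{j_1},\ldots,2^{j_n})$. For $L\in\mathbb N$, let $\Gamma_L=\mathbb Z^n\cap[-2^{L+1},2^{L+1}]^n$. The law of the frequencies gives a substantial share to each dyadic box, as in variable density sampling [16].

**Lemma 5.1.** *There is a constant $C_2$, depending only on $n$, such that almost surely the following holds for all $L$ beyond some $L_0$. For every $\mathbf j$ with $|\mathbf j|_\infty\le L$ and every $s\ge1$, there is a set*

$$\Xi\subset\big\{\Delta_{\mathbf j}^{-1}\omega_a:a\le C_2sL^{3n+4}\big\}\cap[-\pi,\pi]^n$$

*for which the matrix $|\Xi|^{-1/2}(e^{i\eta\cdot\alpha})_{\eta\in\Xi,\,\alpha\in\Gamma_L}$ is $5s$-faithful on the standard basis of $\mathbb C^{\Gamma_L}$.*

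**Proof.** Let $N=|\Gamma_L|$. It suffices to consider $s\le N$.

We use the restricted isometry theorem for bounded orthonormal systems [9, Theorem 12.31]. Suppose $N$ orthonormal functions of modulus $1$ are sampled at $M\ge Ck\ln^4N$ independent points. Then the matrix of values, divided by $\sqrt M$, is $k$-faithful on the standard basis with probability at least $1-N^{-\ln^3N}$. In our case $M=\lceil C'sL^4\rceil$ uniform points of $[-\pi,\pi]^n$ suffice, and the failure probability is at most $e^{-cL^4}$.

A coordinate of $\omega_a$ has density $\big(2|t|(1+|\ln|t||)^3\big)^{-1}$. This is at least $c2^{-j}L^{-3}$ when $|t|\le\pi2^j$ and $|j|\le L$. So the law of $\Delta_{\mathbf j}^{-1}\omega_a$ is a mixture in which the uniform law on $[-\pi,\pi]^n$ has weight $\beta=cL^{-3n}$. By Chernoff's bound, at least $M$ of the first $\lceil2M/\beta\rceil$ frequencies come from this component, except with probability $e^{-M/4}$.

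The failure probabilities for all $\mathbf j$ and $s\le N$ add up to at most $2N(2L+1)^ne^{-cL^4}$. This is summable in $L$, so the Borel–Cantelli lemma applies. □

For a monotone kernel, put

$$\kappa_{\mathbf j}=\kappa(2^{j_1-1},\ldots,2^{j_n-1}),\qquad\tau_{\mathbf j}=\kappa_{\mathbf j}\det\Delta_{\mathbf j}.$$

A **$\mathbf j$-cell** is a set $\Delta_{\mathbf j}^{-1}(\alpha+[0,1)^n)$ with $\alpha\in\mathbb Z^n$.

**Lemma 5.2.** *For every $\rho$, $\mathbf j$ and $\lambda>0$,*

$$\sum_Q\min\{1,\tau_{\mathbf j}\rho_X(Q)/\lambda\}\le C\,\mathcal N_K(\lambda).$$

*The sum is over all $\mathbf j$-cells, and $C$ depends only on $n$.*

**Proof.** Assume $\tau_{\mathbf j}>0$. Let $K'$ be the kernel whose spectral density is $\kappa_{\mathbf j}$ on $\Delta_{\mathbf j}[-\frac12,\frac12]^n$ and zero elsewhere. Then $K-K'$ is positive semidefinite, and $K'(x,x)=\tau_{\mathbf j}$.

Scale $\rho_X$ down on each cell to the mass $\min\{\rho_X(Q),\lambda/\tau_{\mathbf j}\}$, and call the result $\rho'$. The eigenvalues $\nu_i'$ of $K'$ on $L^2(\rho')$ satisfy $\nu_i'\le\nu_i$. Their sum is $\lambda$ times the left side of the asserted inequality.

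The Plancherel–Pólya inequality for band-limited functions gives $\sum_Q\sup_Q|f|^2\le C\tau_{\mathbf j}\|f\|_{K'}^2$. Hence $\nu_1'\le C\lambda$. It follows that $\mathcal N_K(\lambda)\ge\sum_i\nu_i'/((C+1)\lambda)$. □

**Proof of Theorem 5.1.** Fix frequencies satisfying Lemma 5.1. Constants below depend only on $n$ and $L_0$. Fix $\lambda>0$, and write $\mathcal N=\mathcal N_K(\lambda)$. Let $L\ge L_0$ be the least integer with

$$2^L\ge\Lambda^{n+1}\qquad\text{and}\qquad2^L\ge r:=(n+3)^2L^2 .$$

Then $L\le C\ln\Lambda$.

*Step 1: splitting the spectrum.* A function with $\|g\|_K\le R$ can be written as

$$g(x)=\int e^{i\xi\cdot x}\gamma(\xi)\,d\xi,\qquad\int|\gamma|^2/\kappa\le R^2 .$$

For $|\mathbf j|_\infty\le L$, let $g_{\mathbf j}$ be the part of this integral over the set where $2^{j_l-1}<|\xi_l|\le2^{j_l}$ for all $l$.

Each remaining $\xi$ satisfies either $|\xi|_\infty>\Lambda$, or both $|\xi|_\infty\le\Lambda$ and $\min_l|\xi_l|\le2^{-L}$. The second set has measure at most $C\Lambda^{-2}$. By (5.1) and the Cauchy–Schwarz inequality,

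$$\Big\|g-\sum_{\mathbf j}g_{\mathbf j}\Big\|_\infty^2\le C/m . \tag{5.2}$$

*Step 2: one piece.* Fix $\mathbf j$ with $\tau_{\mathbf j}>0$, since the other pieces vanish. Put $h(y)=g_{\mathbf j}(\Delta_{\mathbf j}^{-1}y)$. Its spectrum lies in $[-1,1]^n$. By monotonicity of $\kappa$ and (5.1),

$$\sum_{\alpha\in\mathbb Z^n}|h(\alpha)|^2=\|h\|_2^2\le(2\pi)^n\tau_{\mathbf j}R^2\le C2^{(n+1)L}. \tag{5.3}$$

Call a $\mathbf j$-cell $Q$ heavy if $\tau_{\mathbf j}\rho_X(Q)\ge\lambda$. By Lemma 5.2 there are at most $C\mathcal N$ heavy cells. The union $W$ of the other cells satisfies $\rho_X(W)\le C\lambda\mathcal N/\tau_{\mathbf j}$.

Let $T$ consist of the points of $\Gamma_L$ within distance $r$ of $\Delta_{\mathbf j}Q$ for some heavy cell $Q$. Then

$$|T|\le s:=\lceil CL^{2n}(1+\mathcal N)\rceil .$$

Take $\Xi$ from Lemma 5.1. Apply Lemma 3.2 to the standard basis $\{e_\alpha\}$ of $\mathbb C^{\Gamma_L}$, with $E=\operatorname{span}\{e_\alpha:\alpha\in T\}$ and $\phi(e_\alpha)=h(\alpha)$. We obtain

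$$u(\alpha)=|\Xi|^{-1/2}\sum_{\eta\in\Xi}w_\eta e^{i\eta\cdot\alpha},\qquad|w|\le2\|h\|_2 .$$

The difference $h-u$ vanishes on $T$. Its modulus is at most $6\|h\|_2/\sqrt s$ on $\Gamma_L$, and at most $3\|h\|_2$ on all of $\mathbb Z^n$.

Fix a function $\psi$ whose Fourier transform $\hat\psi$ takes values in $[0,1]$, equals $1$ on $[-1,1]^n$, and is supported in $(-\pi,\pi)^n$. Taking $\hat\psi$ in the Gevrey class of order $3/2$, we have $|\psi(y)|\le Ce^{-\sqrt{|y|}}$. Poisson summation gives

$$\sum_{\alpha\in\mathbb Z^n}e^{i\eta\cdot\alpha}\psi(y-\alpha)=\hat\psi(\eta)e^{i\eta\cdot y},\qquad\eta\in[-\pi,\pi]^n .$$

It follows that $h(y)=\sum_\alpha h(\alpha)\psi(y-\alpha)$. It also follows that

$$v_{\mathbf j}(x):=\sum_\alpha u(\alpha)\psi(\Delta_{\mathbf j}x-\alpha)$$

is a combination of the functions $e^{i\omega_a\cdot x}$ with $a\le D:=\lceil C_2sL^{3n+4}\rceil$. Its coefficient vector has length at most $2\|h\|_2$.

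Let $x\in X$. All lattice points within distance $r$ of $\Delta_{\mathbf j}x$ lie in $\Gamma_L$, and they lie in $T$ when $x\notin W$. The sum of $|\psi(\Delta_{\mathbf j}x-\alpha)|$ over the other lattice points is at most $Ce^{-\sqrt r/2}$. Therefore

$$|g_{\mathbf j}(x)-v_{\mathbf j}(x)|\le C\|h\|_2\big(s^{-1/2}\chi_W(x)+e^{-(n+3)L/2}\big).$$

With (5.3) and the bound on $\rho_X(W)$, this yields

$$\|g_{\mathbf j}-v_{\mathbf j}\|_\rho^2\le C\big(\lambda R^2L^{-2n}+4^{-L}\big). \tag{5.4}$$

*Step 3: adding the pieces.* Let $v=\operatorname{Re}\sum_{\mathbf j}v_{\mathbf j}$. There are at most $(2L+1)^n$ terms, and $2^L\ge m$. So (5.2) and (5.4) give

$$\|g-v\|_\rho^2\le C(\lambda R^2+1/m).$$

The function $v$ is a combination of $\cos(\omega_a\cdot x)$ and $\sin(\omega_a\cdot x)$ with $a\le D$. By (5.3), the squares of its coefficients add up to at most $C2^{(n+2)L}$. Hence $\|v\|_{K_\circ}^2\le C2^{(n+2)L}/\theta_D$.

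Choose $D'=D+(n+3)L$ and $\lambda_\circ=\theta_{D'}$. Then $\lambda_\circ\|v\|_{K_\circ}^2\le C/m$. Since $\sum_{a>D'}\theta_a\le\lambda_\circ$, Lemma 2.1(a) gives

$$\mathcal N_{K_\circ}(\lambda_\circ)\le2D'+1\le CL^{5n+4}(1+\mathcal N).$$

By (2.1),

$$\mathcal B_{K_\circ}(m)\le2\|g-f_\rho\|_\rho^2+C\lambda R^2+CL^{5n+4}\,\frac{1+\mathcal N}m .$$

Taking the infimum over $g$ and $\lambda$ proves the theorem. □

**Proof of Proposition 1.1.** The probability that $|\omega_a|_\infty>\exp(a^{2/3})$ is $O(a^{-4/3})$. So almost surely this happens only finitely often, and the series for $K_\circ$ may be differentiated any number of times.

The spectral density of $k$ is bounded and monotone, and its tails decay at least polynomially. After rescaling by the widths $h_l$, condition (5.1) holds with $\Lambda=m^{A'}$, where $A'$ depends only on $k$, $n$ and $A$. Now apply Theorem 5.1. □

## 6. The Logarithmic Rate and Examples

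Our kernels are smooth, so by [23] they approximate nonsmooth functions slowly. This cannot be avoided.

**Proposition 6.1.** *Let $K$ be a Mercer kernel. Suppose that $\mathcal B_K(m)=O((\ln m)^A/m)$ for some $A>0$ and for one distribution with Lebesgue marginal and $f_\rho\ne0$. Then for every $\sigma>0$ there is $c>0$ such that, for all large $R$,*

$$\sup_{\|f\|_{H^\sigma(X)}\le1}I_K(f,R)\ge c\Big(\frac1{\ln R}\Big)^{A\sigma/n}.$$

**Proof.** Since $\|g\|_\rho^2\le\nu_1\|g\|_K^2$, we have $\mathcal D_K(\lambda)\ge\lambda\|f_\rho\|_\rho^2/(\lambda+\nu_1)$. By (2.1), for each large $m$ there is $\lambda\le m^{-1/2}$ with $\mathcal N_K(\lambda)\le C(\ln m)^A$. So at most $J=\lceil2C(\ln m)^A\rceil$ eigenvalues exceed $m^{-1/2}$.

Take $m=\lceil R^8\rceil$. The ball of radius $R$ in $\mathcal H_K$ then lies within $1/R$ of a $J$-dimensional subspace of $L^2(X)$. Some nonzero trigonometric polynomial $f$ of degree $O(J^{1/n})$ is orthogonal to that subspace. Normalized in $H^\sigma(X)$, it satisfies $\|f\|_{L^2(X)}\ge cJ^{-\sigma/n}$. Hence $I_K(f,R)\ge cJ^{-\sigma/n}-1/R$. □

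If the list in Theorem 1.1 contains the constant kernel, then every kernel satisfying (1.4) meets this hypothesis: take $f_\rho=1/2$. If the list also contains a Sobolev kernel, then no sum $\sum_jc_jK_j$ with positive weights satisfies (1.4), because its approximation error on Sobolev balls decays polynomially.

We end with two applications to the kernel $K_\circ$ of Proposition 1.1. The first concerns anisotropic smoothness on an arbitrary set.

**Example 6.1.** Suppose $f_\rho$ is the restriction of a function $f\in L^2(\mathbb R^n)$ that is uniformly of class $C^{\sigma_l}$ in the $l$th variable, for each $l$. Let $1/m\le h\le1$. Suppose the support of $\rho_X$ is covered by $N$ axis-parallel boxes with sides $h^{1/\sigma_1},\ldots,h^{1/\sigma_n}$. Then

$$\mathcal B_{K_\circ}(m)\le C\Big(h^2+\frac{N(\ln m)^{6n+4}}m\Big),$$

where $C$ does not depend on $\rho_X$, $h$, $N$ or $m$.

**Proof.** Let $\kappa$ be the characteristic function of $Q=\prod_l[-h^{-1/\sigma_l},h^{-1/\sigma_l}]$. A smooth tensor product truncation of $\hat f$ to $Q$ gives a function $g$ with $\|f-g\|_\infty\le Ch$ and $\|g\|_K\le C$.

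Use the feature map $\Phi(x)=e^{i\xi\cdot x}\in L^2(Q)$. On a box with center $x_0$ we have $|\xi\cdot(x-x_0)|\le n$. So $\Phi(x)$ is within $|Q|^{1/2}n^p/p!$ of the span of the functions $\xi^\alpha e^{i\xi\cdot x_0}$ with $|\alpha|<p$. For $p=\lceil C\ln m\rceil$ this distance is at most $1/m$. Lemma 2.1(a) gives $\mathcal N_K(1/m)\le CN(\ln m)^n$. Apply Theorem 5.1 with $\Lambda=m^C$. □

Up to logarithms, the same kernel therefore gives the rate $m^{-2/(2+\sum_l1/\sigma_l)}$ on the cube. It gives $m^{-2\sigma/(2\sigma+d)}$ for $C^\sigma$ targets on every set with covering numbers $O(\delta^{-d})$.

The second application is the characteristic function of a rectangle. This is the function for which Smale and Zhou showed that smooth kernels allow no polynomial decay of the approximation error.

**Example 6.2.** If $\rho_X$ is the Lebesgue measure and $f_\rho$ is the characteristic function of $\prod_l[c_l,d_l]\subset X$, then

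$$\mathcal B_{K_\circ}(m)\le Cm^{-1/2}(\ln m)^{6n+3}.$$

**Proof.** Let $\kappa(\xi)=\prod_l(1+\xi_l^2)^{-1}$, so that $|\hat f_\rho|^2\le C\kappa$. Truncate $\hat f_\rho$ to the set $\{\kappa\ge1/m\}$. The resulting function $g$ satisfies

$$\|f_\rho-g\|_\rho^2+\frac{\|g\|_K^2}m\le C\int\min\{\kappa,1/m\}\,d\xi\le Cm^{-1/2}(\ln m)^{n-1}.$$

The kernel $K$ is a tensor power of $\pi e^{-|x-t|}$, whose eigenvalues on $[0,1]$ are $O(i^{-2})$. Hence $\mathcal N_K(1/m)\le Cm^{1/2}(\ln m)^{n-1}$. Apply Theorem 5.1 with $R=\max\{1,\|g\|_K\}$ and $\Lambda=m^C$. □
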